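# Minimax integrative learning of heterogeneous treatment effects from experimental and observational studies

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized controlled trial (RCT) identifies the heterogeneous treatment effect (HTE), whereas an observational study (OS) identifies only its sum with a confounding function. Wu and Yang (2022) showed that an integrative series learner has asymptotic variance no larger than its RCT-only counterpart. We determine the order of the best possible gain in finite samples. Let the series coefficients of the two functions lie in solid sets $\mathcal T$ and $\mathcal C$, such as sublevel sets of ridge, lasso, SCAD or $\ell_0$ penalties. With $n$ trial subjects and $N$ subjects in all, the minimax integrated squared error is, up to constants,
$$\varepsilon_N(\mathcal T)^2+\varepsilon_n(\mathcal T\cap\mathcal C)^2+\min\{r,\varepsilon_n(\mathcal T)\}^2 .$$
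Here $\varepsilon_t(\mathcal K)$ is the minimax error over $\mathcal K$ in a trial of size $t$, and $r$ bounds the approximation and nuisance bias in the OS. The trial therefore has to learn only the part of the HTE that confounding can imitate. The gain can be polynomial even when the confounding function is harder to estimate than the HTE. We allow nonconvex classes, unknown covariate distributions, heteroscedastic outcomes with two moments, and more basis functions than trial subjects. We also obtain the minimax risk at a point and with several OSs.

**Keywords:** Causal inference; Data integration; Hidden confounding; Minimax risk; Series estimator

## 1. Introduction

Treatment decisions depend on how an effect varies with a subject's characteristics, that is, on the heterogeneous treatment effect (HTE). A randomized controlled trial (RCT) identifies the HTE but is seldom large enough to estimate it well. An observational study (OS) is often far larger, but hidden confounding shifts its treatment contrast by an unknown confounding function.

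Wu and Yang (2022) extend the $R$-learner of Nie and Wager (2021) by expanding both functions in series and penalizing them separately. Their Theorem 1 states that this learner is root-$N$ consistent and has asymptotic variance at most that of the RCT-only learner. Equality holds exactly when the HTE basis lies in the span of the confounding basis. The analysis assumes a constant error variance and consistent selection of the series terms. When the two bases share a function, its eigenvalue condition also forces the RCT to be a nonvanishing fraction of the data. No lower bound is given, and non-asymptotic bounds for a fixed trial and a growing OS are left open.

We give matching non-asymptotic upper and lower bounds, with no logarithmic gap, for any two constraints that are monotone in the absolute values of the coefficients. The bounds depend on the confounding class only through its intersection with the HTE class.

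*Related work*. Yang et al. (2020) derive the efficiency bound when both functions are parametric and mention the nonparametric minimax problem as future work. Kallus et al. (2018) and Hatt et al. (2022) fit the OS first and learn a simple correction from the RCT. The minimax theories of Kennedy et al. (2024) and Liu and Neykov (2026) concern a single unconfounded study.

The closest rates come from transfer learning. Lin and Reimherr (2024) treat a Sobolev function with a smoother Sobolev offset, and Cai and Pu (2024) treat Hölder functions with a nearly polynomial offset. Li et al. (2022) treat a sparse vector with an offset in an $\ell_1$ ball, and their rate has the form of our first two terms for that pair. Chakraborty and Maity (2026) study several sources with given bias levels. These results concern particular classes. To our knowledge, a formula valid for all pairs of solid classes is new.

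We use several existing tools: solid orthosymmetric sets (Donoho et al., 1990), local entropy radii (Le Cam, 1973; Birgé, 1983), the modulus of continuity (Donoho, 1994), the truncation of Catoni (2012), and the min-max criterion of Audibert and Catoni (2011). Fitting a parameter to a family of estimated contrasts is the idea behind the polyhedral estimate of Juditsky and Nemirovski (2020).

Section 2 gives the setup and Section 3 the learner. Section 4 states the main results. Section 5 treats two variants, Section 6 works out examples, and Section 7 discusses limitations. Proofs are in the appendices.

## 2. Data sources and identification assumptions

Let $X$ be the covariates, $A\in\{0,1\}$ the treatment, $Y(a)$ the potential outcomes and $Y$ the observed outcome. We observe $n$ i.i.d. subjects from the RCT ($S=1$) and, independently, $m$ i.i.d. subjects from the OS ($S=0$). Throughout, $2\le n\le m$ and $N=n+m$.

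The two covariate distributions are unknown and may differ. Their $L^2$ norms are $\|\cdot\|_{\rm rct}$ and $\|\cdot\|_{\rm os}$. Write $e(X,S)=P(A=1\mid X,S)$ and $Q_S(X,a)=\mathbb E(Y\mid X,A=a,S)$.

**Assumption 1** *We have $Y=Y(A)$, $A\perp\!\!\!\perp\{Y(0),Y(1)\}\mid(X,S=1)$, and $e\in[\eta,1-\eta]$ for some $\eta>0$. The trial propensity score $e(\cdot,1)$ is known.*

**Assumption 2** *$\mathbb E\{Y(1)-Y(0)\mid X,S=s\}=\tau(X)$ for $s=0,1$.*

**Assumption 3** *$\mathbb E(Y^2\mid X,A,S)\le M^2$, where $M\ge2$.*

The HTE is $\tau$, and the confounding function is $c=Q_0(\cdot,1)-Q_0(\cdot,0)-\tau$.

## 3. The proposed integrative learner

The learner uses the OS to locate $\tau$ up to an error that confounding could explain. It then uses the RCT to estimate that error.

### 3.1. Nuisance functions and adjusted outcomes

Let $\hat e\in[\eta,1-\eta]$ and $\hat Q\in[-M,M]$ be nuisance estimates with $\hat e(\cdot,1)=e(\cdot,1)$. They are fitted on separate data and treated as fixed, and they need not be consistent. The augmented inverse probability weighted outcome (Robins et al., 1994) is
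$$\widetilde Y=\frac{A\{Y-\hat Q_S(X,1)\}}{\hat e(X,S)}-\frac{(1-A)\{Y-\hat Q_S(X,0)\}}{1-\hat e(X,S)}+\hat Q_S(X,1)-\hat Q_S(X,0).$$
With $\sigma=3M/\eta$, direct calculation gives
$$\mathbb E(\widetilde Y\mid X,S)=\tau(X)+(1-S)\{c(X)+b(X)\},\qquad \mathbb E(\widetilde Y^2\mid X,S)\le\sigma^2,$$
where $b$ is the second-order bias
$$b=(e-\hat e)(\cdot,0)\left\{\frac{(Q_0-\hat Q_0)(\cdot,1)}{\hat e(\cdot,0)}+\frac{(Q_0-\hat Q_0)(\cdot,0)}{1-\hat e(\cdot,0)}\right\}.$$

### 3.2. Series classes for the HTE and confounding function

Let $p(x)\in\mathbb R^D$ collect the basis functions used for either $\tau$ or $c$. Write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $\xi=\sup_x\|p(x)\|$. Inequalities $|v|\le|u|$ and products $s\circ u$ are coordinatewise. The vector $u_I$ is $u$ with the coordinates outside $I$ set to zero.

**Assumption 4** *(a) For $s=0,1$, the eigenvalues of $\mathbb E\{p(X)p(X)^\top\mid S=s\}$ lie in $[1/\kappa,\kappa]$. (b) $8\kappa\xi^2\log(Dm)\le m$.*

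Part (b) involves only the OS, so $D$ may be much larger than $n$.

A set $\mathcal K\subset\mathbb R^D$ is *solid* if $u\in\mathcal K$ and $|v|\le|u|$ imply $v\in\mathcal K$. Every sublevel set of a penalty that is nondecreasing in the absolute coefficients is solid. Unions and intersections of solid sets are solid.

**Assumption 5** *The sets $\mathcal T,\mathcal C\subset\mathbb R^D$ are nonempty, closed and solid, and $\sup_x|p(x)^\top\beta|\le1$ for $\beta\in\mathcal T$.*

Let $\mathcal M(\mathcal K,\varepsilon)$ be the largest number of points of $\mathcal K\cap\varepsilon\mathbb B$ whose mutual distances exceed $\varepsilon/2$. With $\sup\emptyset=0$, define
$$\varepsilon_t(\mathcal K)=\sup\{\varepsilon>0:\log\mathcal M(\mathcal K,\varepsilon)\ge t\varepsilon^2\}.$$
For solid $\mathcal K$, rescaling a packing shows that $\mathcal M(\mathcal K,\varepsilon)$ is nonincreasing in $\varepsilon$. Hence
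$$\varepsilon_{t'}(\mathcal K)\le\varepsilon_t(\mathcal K)\le(t'/t)^{1/2}\varepsilon_{t'}(\mathcal K)\qquad(t\le t').\tag{1}$$
We also use the enlargement $\mathcal K^{[l]}=\{4(v_1+\dots+v_l):v_i\in\mathcal K\}$.

### 3.3. The two estimation steps

Let $\psi(y)=\operatorname{sign}(y)\log(1+|y|+y^2/2)$.

**Step 1 (OS).** Put $\delta=2\varepsilon_m(\mathcal T)$, and let $\widehat\Gamma$ be the empirical Gram matrix of $p$ in the OS. If $\mathcal T\subset\delta\mathbb B$ or $\lambda_{\min}(\widehat\Gamma)<1/(2\kappa)$, set $\tilde\beta=0$. Otherwise take a packing $\mathcal N$ attaining $\mathcal M(\mathcal T,\delta)$ and define
$$G(v)=\frac1m\sum_{i:S_i=0}\psi\{v^\top\widehat\Gamma^{-1}p(X_i)\widetilde Y_i\},$$
$$L(g)=2^{-D}\sum_{s\in\{\pm1\}^D}\max_{u\in\mathcal N}\big|G(s\circ u)-(s\circ u)^\top g\big|.$$
Let $(\tilde\beta,\tilde\gamma)$ minimize $L(\beta+\gamma)$ over $\mathcal T\times\mathcal C$ to within $\delta^2$. For measurability, take the first such pair in a fixed dense sequence.

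**Step 2 (RCT).** Given finitely many functions $f_j$ bounded by $B$ and a number $0<\theta\le1/4$, put $\lambda=\theta/\{4(\sigma+B)^2\}$ and select
$$\hat\jmath=\operatorname*{argmin}_j\max_k\Psi_{jk},\qquad\Psi_{jk}=\sum_{i:S_i=1}\psi\Big(\lambda\big[\{\widetilde Y_i-f_j(X_i)\}^2-\{\widetilde Y_i-f_k(X_i)\}^2\big]\Big).\tag{2}$$
Let $\mathcal U$ be a maximal subset of $(\mathcal T\cap\mathcal C)^{[4]}$ whose mutual distances exceed $h\,\varepsilon_n(\mathcal T\cap\mathcal C)$, with the constant $h$ of Lemma 11. The learner $\hat\tau$ is the function that (2) selects from $\{p^\top(\tilde\beta+u):u\in\mathcal U\}$, using $\theta=1/4$ and $B=17$.

## 4. Theoretical analysis

Fix $p$, the nuisance estimates and $r\ge0$. Let $\mathcal P$, assumed nonempty, consist of all distributions that satisfy Assumptions 1–3 and 4(a) and for which
$$\tau=p^\top\beta,\qquad\|c+b-p^\top\gamma\|_{\rm os}\le r\qquad\text{for some }\beta\in\mathcal T,\ \gamma\in\mathcal C.$$
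Define $\mathcal R=\inf_{\check\tau}\sup_{\mathcal P}\mathbb E\|\check\tau-\tau\|_{\rm rct}^2$, where the infimum is over all estimators. Define $\mathcal R_{\rm rct}$ in the same way for estimators that use only the RCT. For a function $\rho$, put
$$\Delta(\rho)^2=\|\mathbb E\{p(X)\rho(X)\mid S=0\}\|^2+\xi^2\|\rho\|_{\rm os}^2/m.$$
Under Assumption 4, $\Delta(\rho)^2\le(\kappa+1)\|\rho\|_{\rm os}^2$. Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $(\eta,M,\kappa)$.

**Theorem 1** *Suppose Assumptions 1–5 hold.*

*(a) Whether or not the series classes are correctly specified,*
$$\mathbb E\|\hat\tau-\tau\|_{\rm rct}^2\lesssim\varepsilon_N(\mathcal T)^2+\varepsilon_n(\mathcal T\cap\mathcal C)^2+\inf_{\beta\in\mathcal T,\,\gamma\in\mathcal C}\Big[\|\tau-p^\top\beta\|_{\rm rct}^2+\Delta\{\tau+c+b-p^\top(\beta+\gamma)\}^2\Big].$$

*(b) We have $\mathcal R_{\rm rct}\asymp\varepsilon_n(\mathcal T)^2$ and*
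$$\mathcal R\asymp\varepsilon_N(\mathcal T)^2+\varepsilon_n(\mathcal T\cap\mathcal C)^2+\min\{r,\varepsilon_n(\mathcal T)\}^2.\tag{3}$$
*The lower bounds hold even if both covariate distributions and both propensity scores are known.*

The first term of (3) is the risk we would have if all $N$ subjects were randomized. The second is the price of confounding, and it remains when $n$ is fixed and $m\to\infty$.

The theorem also gives an exact criterion for a gain in rate: $\mathcal R/\mathcal R_{\rm rct}\to0$ if and only if $\varepsilon_N(\mathcal T)$, $\varepsilon_n(\mathcal T\cap\mathcal C)$ and $r$ are all $o\{\varepsilon_n(\mathcal T)\}$.

The root-$N$ rate of Wu and Yang (2022) follows from part (a) for a correctly specified model with fixed $p$ and $n\asymp N$. Indeed, $\mathcal M\le5^D$, and nuisance errors of order $N^{-1/4}$ in $L^2$ give $\Delta(b)=O(N^{-1/2})$ by the Cauchy–Schwarz inequality.

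The proof, in Appendices A and B, has three parts.

a) At each coordinate, the error $\beta-\tilde\beta$ is either visible in the OS or largely cancelled by $\gamma-\tilde\gamma$. The cancelled part lies in $(\mathcal T\cap\mathcal C)^{[4]}$.

b) Because $L$ averages over signs, it controls the visible part without a union bound over sets of coordinates or over $\mathcal C$.

c) Estimating over $(\mathcal T\cap\mathcal C)^{[4]}$ costs only a constant factor more than estimating over $\mathcal T\cap\mathcal C$, even without convexity.

The same law holds at a point. Let $\mathcal R(x)$ be the minimax mean squared error for $\tau(x)$ over $\mathcal P$, and put
$$\omega_t(\mathcal K)=\sup\{p(x)^\top u:u\in\mathcal K,\ \|u\|\le t^{-1/2}\},\qquad N_r=\min\{N,\max(n,r^{-2})\}.$$

**Theorem 2** *Suppose Assumptions 1–5 hold, $\mathcal T$ and $\mathcal C$ are convex, and $8\kappa\xi^2\log(DN)\le n$. Then, for every $x$,*
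$$\mathcal R(x)\asymp\omega_{N_r}(\mathcal T)^2+\omega_n(\mathcal T\cap\mathcal C)^2.$$

Studies that are confounded in different ways can also correct one another.

**Theorem 3** *Consider $J$ independent OSs of sizes $m_1\ge\dots\ge m_J\ge m_{J+1}:=n$. Suppose each satisfies Assumptions 1–5, with $\tau=p^\top\beta$, $\beta\in\mathcal T$, and $c_k+b_k=p^\top\gamma_k$, $\gamma_k\in\mathcal C_k$. With constants that may also depend on $J$,*
$$\mathcal R\asymp\sum_{k=1}^{J+1}\varepsilon_{m_k}(\mathcal T\cap\mathcal C_1\cap\dots\cap\mathcal C_{k-1})^2.$$

Neither solidity nor the restriction on dimension can be dropped from Theorem 1.

**Proposition 4** *Let $\kappa=2$, $\hat e=1/2$ and $r=0$. There are models in which the right side of (3) is of order $1/N$ and:*

*(a) $\mathcal C$ is symmetric and convex but not solid, $D=2$, and $\mathcal R\gtrsim1/n$;*

*(b) both classes are solid, $\xi^2=D$ for any given $D\ge2$, and $\mathcal R\gtrsim\min(1/n,D/m^2)$.*

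In case (b), formula (3) fails once $D\gg m\gg n$. Assumption 4(b) is therefore sharp up to its logarithm.

## 5. Other methods

### 5.1. A variant for arbitrarily many basis functions

Without Assumption 4(b), Step 1 can be replaced by an estimate of the whole observational contrast.

**Proposition 5** *Suppose Assumptions 1–3, 4(a) and 5 hold, and $\sup_x|p(x)^\top\gamma|\le1$ for $\gamma\in\mathcal C$. For every $D$, the lower bound in (3) holds, and*
$$\mathcal R\lesssim\varepsilon_N(\mathcal T\cup\mathcal C)^2+\varepsilon_n(\mathcal T\cap\mathcal C)^2+\min\{r,\varepsilon_n(\mathcal T)\}^2.$$

In particular, (3) holds in every dimension when $\mathcal C\subset\mathcal T$. The usual analysis of a two-step correction charges the trial for all of $\mathcal C$. Here the trial is charged only for the intersection.

### 5.2. Selection among unknown classes

A standard hold-out argument removes the need to know $r$ or the penalty levels.

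**Proposition 6** *Under Assumptions 1–3, withhold $n'$ trial subjects and train $H$ learners $\hat\tau_j$, bounded by $B$, on the remaining data. Rule (2), applied to the withheld subjects, satisfies*
$$\mathbb E\|\hat\tau_{\hat\jmath}-\tau\|_{\rm rct}^2\le(1+16\theta)\min_j\mathbb E\|\hat\tau_j-\tau\|_{\rm rct}^2+\frac{16(\sigma+B)^2\log H}{\theta n'}.$$

Take $n'=\lfloor n/2\rfloor$, and include the integrative and RCT-only learners for each pair $(\mathcal T,\mathcal C)$ on a list. By (1), a single estimator then attains (3) for every listed pair and every $r$, up to an additive term of order $(\log H)/n$. The comparison with the RCT-only candidates holds under arbitrary confounding.

## 6. Examples

We take $b=0$. The radii below follow from standard volume and Varshamov–Gilbert bounds, and constants may depend on the smoothness classes.

**Linear models.** Let $\mathcal T$ be the ball of radius $1/\xi$ in a coordinate subspace of dimension $d_\tau\le n/\xi^2$. Let $\mathcal C$ be a coordinate subspace sharing $d_0$ of these coordinates. Then
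$$\mathcal R\asymp d_\tau/N+d_0/n.$$
The equality case of Wu and Yang (2022) is $d_0=d_\tau$. A gain in rate requires $d_0=o(d_\tau)$ and $n=o(N)$.

**Confounding rougher than the HTE.** Use the tensor cosine basis on $[0,1]^d$, with covariate densities bounded above and away from zero. For a small fixed $\ell>0$, consider the anisotropic Sobolev ellipsoids
$$\mathcal E(\alpha)=\Big\{u:\sum_{j\in\{1,2,\dots\}^d}u_j^2\max_i j_i^{2\alpha_i}\le\ell^2\Big\},\qquad\bar\alpha=\Big(\sum_i\alpha_i^{-1}\Big)^{-1}>\frac12.$$
The $k$th semiaxis is of order $k^{-\bar\alpha}$, so $\varepsilon_t^2\asymp t^{-2\bar\alpha/(2\bar\alpha+1)}$.

Let the coefficients of $\tau$ and $c$ lie in $\mathcal E(\alpha)$ and $\mathcal E(\alpha')$, and let $\alpha^*$ be the coordinatewise maximum of $\alpha$ and $\alpha'$. The intersection lies between $\mathcal E(\alpha^*)$ and $\sqrt2\,\mathcal E(\alpha^*)$. Keeping the leading terms of both ellipsoids, with $D\asymp m/\log m$, leaves a squared approximation error of $o(1/N)$. Theorem 1 gives the minimax rate
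$$N^{-2\bar\alpha/(2\bar\alpha+1)}+n^{-2\bar\alpha^*/(2\bar\alpha^*+1)}.$$

For example, take $\alpha=(1,4)$ and $\alpha'=(4,3/4)$. The RCT-only rate is $n^{-8/13}$, and the rate for the confounding class is the slower $n^{-24/43}$. Yet integration achieves $n^{-4/5}$ once $m\ge n^{13/10}$.

**Sparse confounding.** Keep the same HTE class, and let $c$ use at most $s$ of the $D$ basis functions, where $1\le s\le k_n=n^{1/(2\bar\alpha+1)}$. The minimax rate is
$$N^{-2\bar\alpha/(2\bar\alpha+1)}+s\{1+\log(k_n/s)\}/n.$$
For the second term, sparse packings in the first $k_n$ coordinates give the lower bound. For the upper bound, only the first $O\{(n/s)^{1/(2\bar\alpha)}\}$ coordinates matter at scales above $(s/n)^{1/2}$.

## 7. Discussion

The value of a confounded study depends on how much of the HTE class its confounding can imitate. The confounding function itself need not be simple.

Our bounds hold up to constants and do not give an exact asymptotic variance. The learner of Section 3 searches exponentially large sets, so efficient algorithms for general solid classes remain open. Assumption 4(a) also excludes extrapolation to regions that the trial does not cover.

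## Outline of the appendices

- Appendices A and B: the upper and lower bounds in Theorem 1.
- Appendices C and D: Theorems 2 and 3.
- Appendix E: Propositions 4–6.

## Appendix A. Proof of the upper bounds in Theorem 1

We use two standard inequalities. The function $\psi$ is odd and satisfies $\exp\psi(y)\le1+y+y^2/2$. Hence independent square-integrable variables $Z_i$ satisfy
$$\mathbb E\exp\Big[\pm\sum_i\{\psi(Z_i)-\mathbb EZ_i\}\Big]\le\exp\Big(\frac12\sum_i\mathbb EZ_i^2\Big).\tag{S1}$$
Under Assumption 4(a), the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) shows that the empirical Gram matrix of $t$ subjects from either study satisfies
$$P\{\lambda_{\min}(\widehat\Gamma)<1/(2\kappa)\}\le D\exp\{-t/(8\kappa\xi^2)\}.\tag{S2}$$

**Lemma 7** *Let $\mathcal K$ be solid and $\delta=2\varepsilon_t(\mathcal K)$, and suppose $\mathcal K\not\subset\delta\mathbb B$. Let $\mathcal N$ attain $\mathcal M(\mathcal K,\delta)$, and define the seminorm*
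$$\|z\|_{\mathcal N}=2^{-D}\sum_{s\in\{\pm1\}^D}\max_{u\in\mathcal N}|(s\circ u)^\top z|.$$
*Then $t\delta^2>1$ and $\log(2|\mathcal N|)\le2t\delta^2$. Moreover, if $v\in\mathcal K$ and $|v|\le|z|$, then $\|v\|\le\delta+2\|z\|_{\mathcal N}/\delta$.*

**Proof** Since $\mathcal K$ contains a segment through the origin, $\delta>0$. It contains $0$ and two opposite vectors of norm $\delta$, so $|\mathcal N|\ge3$. Since $\delta>\varepsilon_t(\mathcal K)$, we have $\log|\mathcal N|<t\delta^2$. This proves the first two claims.

The seminorm is invariant under sign changes, and $v$ is a convex combination of sign changes of $z$. Thus $\|v\|_{\mathcal N}\le\|z\|_{\mathcal N}$.

Suppose $\|v\|>\delta$. For each $s$, the vector $v_s=\delta(s\circ v)/\|v\|$ lies in $\mathcal K\cap\delta\mathbb B$. By maximality of $\mathcal N$, it is within $\delta/2$ of some $u\in\mathcal N$. Then $u^\top v_s\ge\delta^2/2$, that is, $(s\circ u)^\top v\ge\delta\|v\|/2$. Averaging over $s$ gives $\|v\|\le2\|v\|_{\mathcal N}/\delta$. ∎

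**Lemma 8** *Let $\beta,\tilde\beta\in\mathcal T$ and $\gamma,\tilde\gamma\in\mathcal C$. Put*
$$w=\beta-\tilde\beta,\qquad z=w+\gamma-\tilde\gamma,\qquad I=\{j:|w_j|\le2|z_j|\}.$$
*Then $w_I/2=v_1+v_2$ with $v_i\in\mathcal T$ and $|v_i|\le|z|$, and $w_{I^c}\in(\mathcal T\cap\mathcal C)^{[4]}$.*

**Proof** At every coordinate, $|w_j|/2\le\max(|\beta_j|,|\tilde\beta_j|)$. Split $I$ according to which term attains the maximum. Solidity gives the first claim.

For $j\notin I$, we have $|\gamma_j-\tilde\gamma_j|\ge|w_j|-|z_j|>|w_j|/2$. Hence $|w_j|/4\le\max(|\gamma_j|,|\tilde\gamma_j|)$. Split $I^c$ into four sets according to which terms attain the two maxima. The restriction of $w/4$ to each set is dominated by a member of $\mathcal T$ and by a member of $\mathcal C$, so it lies in $\mathcal T\cap\mathcal C$. ∎

**Lemma 9** *Fix $\beta\in\mathcal T$ and $\gamma\in\mathcal C$, and put $g=\beta+\gamma$ and $\rho=\tau+c+b-p^\top g$. Step 1 satisfies*
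$$\mathbb E\operatorname{dist}^2\{\beta-\tilde\beta,(\mathcal T\cap\mathcal C)^{[4]}\}\lesssim\varepsilon_m(\mathcal T)^2+\Delta(\rho)^2.$$

**Proof** If $\mathcal T\subset\delta\mathbb B$, the distance is at most $\delta$. Otherwise $m\delta^2>1$ by Lemma 7. Let $F=\{\lambda_{\min}(\widehat\Gamma)\ge1/(2\kappa)\}$. By (S2), $P(F^c)\le1/m$. Since $\|\beta\|^2\le\kappa$, the event $F^c$ contributes at most $\kappa\delta^2$.

On $F$, define
$$\bar g=\widehat\Gamma^{-1}m^{-1}\sum_{i:S_i=0}p(X_i)(\tau+c+b)(X_i).$$
Then $\bar g-g=\widehat\Gamma^{-1}m^{-1}\sum_{i:S_i=0}p(X_i)\rho(X_i)$, and therefore
$$\mathbb E(\|\bar g-g\|^2\mathbf 1_F)\le4\kappa^2\Delta(\rho)^2.\tag{S3}$$

Condition on OS covariates for which $F$ holds. For $\|v\|\le\delta$, (S1) gives
$$\mathbb E\exp[\pm m\{G(v)-v^\top\bar g\}]\le\exp(\sigma^2m\,v^\top\widehat\Gamma^{-1}v/2)\le\exp(\kappa\sigma^2m\delta^2).$$
For each $s$ and $y\ge0$, a union bound over $\mathcal N$ yields
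$$P\Big\{\max_{u\in\mathcal N}|G(s\circ u)-(s\circ u)^\top\bar g|>(2+\kappa\sigma^2)\delta^2+y/m\Big\}\le\exp(-y).$$
Integrating this bound, using $1/m<\delta^2$, and applying Jensen's inequality to the average over $s$ gives $\mathbb E\{L(\bar g)^2\mathbf 1_F\}\lesssim\delta^4$.

With $z$ as in Lemma 8, the triangle inequality and approximate minimality give
$$\|z\|_{\mathcal N}\le L(g)+L(\tilde\beta+\tilde\gamma)\le2L(g)+\delta^2\le2L(\bar g)+2\delta\|\bar g-g\|+\delta^2.$$
By Lemmas 7 and 8, the distance in the statement is at most $\|w_I\|\le4\delta+8\|z\|_{\mathcal N}/\delta$. Squaring and taking expectations finishes the proof. ∎

The next two lemmas apply rule (2) to $t$ subjects from either study. Write $f$ for the regression function of $\widetilde Y$ in that study and $\|\cdot\|_P$ for its $L^2$ norm.

**Lemma 10** *Let $q_j=\|f_j-f\|_P^2$, let the index $*$ minimize $q_j$, and put $\Sigma=\sum_j\exp(-t\lambda\theta\|f_j-f_*\|_P^2/2)$. Then*
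$$\mathbb Eq_{\hat\jmath}\le(1+16\theta)q_*+4\log\Sigma/(t\lambda).$$

**Proof** The difference of squared losses for $f_j$ and $f_*$ is $(f_*-f_j)(2\widetilde Y-f_j-f_*)$. Its mean is $q_j-q_*$, and its second moment is at most $8(\sigma+B)^2(q_j+q_*)$. By (S1),
$$\mathbb E\exp(-\Psi_{j*})\le\exp\{-t\lambda(q_j-q_*)+t\lambda\theta(q_j+q_*)\}.$$
Define
$$W=\log\sum_j\exp\big[t\lambda\{(1-2\theta)q_j-(1+2\theta)q_*\}-\Psi_{j*}\big].$$
Then $\mathbb E\exp W\le\sum_j\exp\{-t\lambda\theta(q_j+q_*)\}\le\Sigma$, so $\mathbb EW\le\log\Sigma$.

For every $j$, the definition of $W$ gives
$$\Psi_{j*}\ge t\lambda\{(1-2\theta)q_j-(1+2\theta)q_*\}-W\ge-4\theta t\lambda q_*-W.$$
Since $\Psi$ is antisymmetric, the definition of $\hat\jmath$ implies $\Psi_{\hat\jmath*}\le\max_k\Psi_{*k}\le4\theta t\lambda q_*+W$. Combining the two bounds on $\Psi_{\hat\jmath*}$ gives
$$(1-2\theta)q_{\hat\jmath}\le(1+6\theta)q_*+2W/(t\lambda).$$
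Take expectations and use $\theta\le1/4$. ∎

**Lemma 11** *Let $\mathcal K$ be solid, and suppose $\sup_x|p(x)^\top u|\le1$ for all $u\in\mathcal K\cup\{u_0\}$. Set*
$$\theta=1/4,\qquad B=1+4l,\qquad a=\lambda/(8\kappa),\qquad h=32l^2+48l/\sqrt a.$$
*Let $\mathcal U$ be a maximal subset of $\mathcal K^{[l]}$ whose mutual distances exceed $h\,\varepsilon_t(\mathcal K)$. The function $\hat f$ selected from $\{p^\top(u_0+u):u\in\mathcal U\}$ satisfies*
$$\mathbb E\|\hat f-f\|_P^2\lesssim\inf_{u\in\mathcal K^{[l]}}\|p^\top(u_0+u)-f\|_P^2+\varepsilon_t(\mathcal K)^2,$$
*with a constant that also depends on $l$.*

**Proof** Put $\delta=2\varepsilon_t(\mathcal K)$. The set $\mathcal U$ is finite and covers $\mathcal K^{[l]}$ to within $h\delta/2$. If $\mathcal K\subset\delta\mathbb B$, it has one element and the claim follows. Otherwise Lemma 7 applies, and $1/t<\delta^2$. By Lemma 10 and Assumption 4(a), it suffices to show that
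$$\sum_{u\in\mathcal U}\exp(-at\|u-u_*\|^2)\le2\qquad\text{for every }u_*.\tag{S4}$$

A difference $w$ of two points of $\mathcal U$ equals $4\sum_{i=1}^{2l}v_i$ with $v_i\in\mathcal K$. Assign each coordinate $j$ to an index $i$ that maximizes $|v_{ij}|$. This splits $w/(8l)$ into $2l$ vectors of $\mathcal K$, each dominated by $|w|/(8l)$. Lemma 7 gives
$$\|w\|\le16l^2\delta+4l\|w\|_{\mathcal N}/\delta.$$
Distinct points of $\mathcal U$ are therefore more than $6\delta^2/\sqrt a$ apart in $\|\cdot\|_{\mathcal N}$. With $V=\{z:\|z\|_{\mathcal N}\le3\delta^2/\sqrt a\}$, the translates $u-u_*+V$ are disjoint.

We now use the Gaussian shift argument from the proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991). Let $Z$ be centered Gaussian with covariance $(2at)^{-1}$ times the identity. The Gaussian maximal inequality gives
$$\mathbb E\|Z\|_{\mathcal N}\le\delta\{\log(2|\mathcal N|)/(at)\}^{1/2}\le\delta^2\sqrt{2/a}.$$
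Thus $P(Z\in V)\ge1/2$ by Markov's inequality. Since $V$ is symmetric,
$$P(Z\in v+V)=\exp(-at\|v\|^2)\,\mathbb E\{\cosh(2at\,v^\top Z)\mathbf 1_{Z\in V}\}\ge\tfrac12\exp(-at\|v\|^2).$$
Summing over the disjoint translates proves (S4). ∎

**Proof of the upper bounds.** Condition on the OS, and apply Lemma 11 to the RCT with $u_0=\tilde\beta$, $\mathcal K=\mathcal T\cap\mathcal C$ and $l=4$. For every $\beta\in\mathcal T$, the conditional risk is at most a constant times
$$\|\tau-p^\top\beta\|_{\rm rct}^2+\operatorname{dist}^2(\beta-\tilde\beta,\mathcal K^{[4]})+\varepsilon_n(\mathcal K)^2.$$
Lemma 9 and (1), with $N\le2m$, prove part (a).

Over $\mathcal P$, the infimum in part (a) is at most $(\kappa+1)r^2$. Also, Lemma 11 with $u_0=0$ and $\mathcal K=\mathcal T$ gives an RCT-only learner with risk $\lesssim\varepsilon_n(\mathcal T)^2$. Using $\hat\tau$ when $r\le\varepsilon_n(\mathcal T)$, and the RCT-only learner otherwise, proves the upper bounds in part (b). ∎

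## Appendix B. Proof of the lower bounds in Theorem 1

Suppose $H\ge2$ distributions all have Kullback–Leibler divergence at most $(\log H)/16$ from one reference distribution. Then every test among them errs with probability at least $1/4$ under one of them. This follows from Fano's inequality when $H\ge3$ and from Pinsker's inequality when $H=2$. If their HTEs are at least $2s$ apart, the minimax squared error is thus at least $s^2/4$.

Fix any covariate distributions satisfying Assumption 4(a). Take $e=\hat e$, so that $b=0$. With an independent standard normal variable $\zeta$, set
$$Y(a)=a\tau(X)+(1-S)Ac(X)+\zeta.$$
This model has HTE $\tau$ and confounding function $c$. It satisfies Assumptions 1–3 whenever $|\tau|\le1$ and $|\tau+c|\le1$. The divergence of its observed-data law from that with $\tau=c=0$ is at most
$$\tfrac12\big(n\|\tau\|_{\rm rct}^2+m\|\tau+c\|_{\rm os}^2\big).\tag{S5}$$

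Put $\nu=(16\kappa)^{-1/2}$ and $\tau=\nu p^\top u$. The following three families lie in $\mathcal P$.

| Family | Constraint on $u$ | $c$ | $\gamma$ | Bound on (S5) |
|---|---|---|---|---|
| (i) | $u\in\mathcal T$ | $0$ | $0$ | $N\lVert u\rVert^2/32$ |
| (ii) | $u\in\mathcal T\cap\mathcal C$ | $-\tau$ | $-\nu u$ | $n\lVert u\rVert^2/32$ |
| (iii) | $u\in\mathcal T\cap r\mathbb B$ | $-\tau$ | $0$ | $n\lVert u\rVert^2/32$ |

If $\log\mathcal M(\mathcal T,\varepsilon)\ge N\varepsilon^2$, using the corresponding packing in family (i) gives $\mathcal R\gtrsim\varepsilon^2$. Hence $\mathcal R\gtrsim\varepsilon_N(\mathcal T)^2$. In the same way, family (ii) gives $\mathcal R\gtrsim\varepsilon_n(\mathcal T\cap\mathcal C)^2$.

If $\log\mathcal M(\mathcal T,\varepsilon)\ge n\varepsilon^2$, multiply the packing by $\min(1,r/\varepsilon)$ and use family (iii). This gives $\mathcal R\gtrsim\min(r,\varepsilon)^2$, and hence the third term of (3). The maximum of the three terms is at least a third of their sum.

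Finally, family (i) with the OS discarded gives $\mathcal R_{\rm rct}\gtrsim\varepsilon_n(\mathcal T)^2$. None of these arguments uses Assumption 4(b). ∎

## Appendix C. Proof of Theorem 2

For the lower bound, use the two hypotheses $\pm u$ in families (i), (ii) and (iii), with $\|u\|$ at most $N^{-1/2}$, $n^{-1/2}$ and $\min(r,n^{-1/2})$, respectively. Each divergence is at most $1/32<(\log2)/16$. Maximizing $p(x)^\top u$ gives the claim.

For the upper bound, put $v=p(x)$ and write $h_{\mathcal K}(v)=\sup_{u\in\mathcal K}u^\top v$. For closed convex sets $\mathcal K_1,\dots,\mathcal K_l$ that contain $0$, one of which is bounded,
$$h_{\cap_i\mathcal K_i}(v)=\inf\Big\{\sum_ih_{\mathcal K_i}(v_i):\sum_iv_i=v\Big\}.$$
This is Corollary 16.4.1 of Rockafellar (1970). No closure is needed because the right side is finite and convex.

Given a decomposition of $v$, assign coordinate $j$ to a set $I_i$ for which $|v_{ij}|$ is largest. Then $|v_{I_i}|\le l|v_i|$. Support functions of solid sets are monotone in the absolute coordinates, and there are finitely many partitions. Hence there are partitions $(I_1,I_2,I_3)$ and $(J_1,J_2)$ such that
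$$h_{\mathcal T}(v_{I_1})+h_{\mathcal C}(v_{I_2})+\|v_{I_3}\|/\sqrt n\le3\omega_n(\mathcal T\cap\mathcal C),$$
$$h_{\mathcal T}(v_{J_1})+\|v_{J_2}\|/\sqrt{N_r}\le2\omega_{N_r}(\mathcal T).$$

Let $F$ be the event that both empirical Gram matrices have smallest eigenvalue at least $1/(2\kappa)$. By (S2), $P(F^c)\le2/N$. On $F^c$, estimate $\tau(x)$ by zero. Since $\beta/\sqrt{\kappa N}\in\mathcal T\cap N^{-1/2}\mathbb B$, this contributes at most $2\kappa\,\omega_N(\mathcal T)^2\le2\kappa\,\omega_{N_r}(\mathcal T)^2$.

On $F$, let $\hat\beta$ and $\hat g$ be the least squares coefficients of $\widetilde Y$ on $p(X)$ in the RCT and the OS. Conditioning on the covariates and using (S3) gives, for each fixed $u$,
$$\mathbb E[\{u^\top(\hat\beta-\beta)\}^2\mathbf 1_F]\lesssim\|u\|^2/n,\qquad\mathbb E[\{u^\top(\hat g-\beta-\gamma)\}^2\mathbf 1_F]\lesssim\|u\|^2(1/m+r^2).$$

If $r^2>1/n$, then $N_r=n$, and $v_{J_2}^\top\hat\beta$ has the required risk. Otherwise $1/m+r^2\le3/N_r$. Put $O=I_2\cap J_2$ and use the estimator $v_O^\top\hat g+v_{I_3}^\top\hat\beta$. Its error is
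$$v_O^\top(\hat g-\beta-\gamma)+v_{I_3}^\top(\hat\beta-\beta)+v_O^\top\gamma-v_{I_1}^\top\beta-v_{I_2\cap J_1}^\top\beta.$$
By the two partition inequalities, each term has root mean square on $F$ of order at most $\omega_{N_r}(\mathcal T)+\omega_n(\mathcal T\cap\mathcal C)$. ∎

## Appendix D. Proof of Theorem 3

Put $\mathcal K_k=\mathcal T\cap\mathcal C_1\cap\dots\cap\mathcal C_{k-1}$ and $\delta_k=2\varepsilon_{m_k}(\mathcal K_k)$.

For the lower bound, take $\tau=\nu(J+1)^{-1/2}p^\top u$ with $u\in\mathcal K_k$. Set $c_i=-\tau$ for $i<k$ and $c_i=0$ otherwise. At most $(J+1)m_k$ subjects have a law that depends on $u$. Appendix B then gives $\mathcal R\gtrsim\delta_k^2$.

For the upper bound, call study $k\le J$ active if $\mathcal K_k\not\subset\delta_k\mathbb B$. For each active study, form the loss $L_k$ of Step 1 from a packing $\mathcal N_k$ attaining $\mathcal M(\mathcal K_k,\delta_k)$. If the eigenvalue check fails in an active study, set $\tilde\beta=0$. This costs at most $\kappa\sum_k\delta_k^2$ in expected squared distance, because $1/m_k<\delta_k^2$ for active $k$.

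Otherwise minimize $\sum_kL_k(\beta+\gamma_k)/\delta_k$ over $\mathcal T\times\mathcal C_1\times\dots\times\mathcal C_J$ to within $\sum_k\delta_k$, with both sums taken over active studies. Put $w=\beta-\tilde\beta$ and $z_k=w+\gamma_k-\tilde\gamma_k$. As in Lemma 9, the sum of $\|z_k\|_{\mathcal N_k}/\delta_k$ over active studies has second moment $\lesssim\sum_k\delta_k^2$ on this event.

Let $I_k$ contain the coordinates $j$ for which $k$ is the first index with $|w_j|\le2|z_{kj}|$. Let $I_{J+1}$ contain the remaining coordinates. For $j\in I_k$ and $i<k$, we have $|w_j|/4\le\max(|\gamma_{ij}|,|\tilde\gamma_{ij}|)$. Splitting as in Lemma 8 writes $w_{I_k}/4$ as a sum of $2^k$ vectors of $\mathcal K_k$.

For $k\le J$, these vectors are dominated by $|z_k|$. Each has norm at most $\delta_k+2\|z_k\|_{\mathcal N_k}/\delta_k$ if study $k$ is active, and at most $\delta_k$ otherwise. With $l=2^{J+1}$, we conclude that
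$$\mathbb E\operatorname{dist}^2(w,\mathcal K_{J+1}^{[l]})\lesssim\sum_{k\le J}\delta_k^2.$$
Applying Lemma 11 to the RCT finishes the proof. ∎

## Appendix E. Proofs of Propositions 4–6

**Proof of Proposition 4.** In both models, the first basis function is $1$, the class $\mathcal T$ represents the constants in $[-1,1]$, and $\mathcal T\cap\mathcal C=\{0\}$. The right side of (3) is thus of order $1/N$.

(a) Let $X$ be uniform on $\{\pm1\}$, let $p(X)=(1,X)^\top$, and let $\mathcal C=\{t(1,m^{-1/2})^\top:|t|\le1\}$. Take $\tau=t$ and $c=-t(1+X/\sqrt m)$. Then (S5) equals $(n+1)t^2/2$. The two choices $t=\pm(32n)^{-1/2}$ give $\mathcal R\gtrsim1/n$.

(b) We use random signs in the manner of Robins and Ritov (1997). Put $d=D-1$ and $X=(V,Z)$, where the cell $V$ is uniform on $\{1,\dots,d\}$ and $Z\in\{\pm1\}$. The remaining basis functions are $\sqrt d\,Z\mathbf 1_{V=j}$ for $j\le d$, so $\xi^2=D$. Let $\mathcal C$ be their coordinate subspace.

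For signs $s_j$ and $0\le t\le1/2$, set
$$P(Z=z\mid V,S)=\{1+(1-S)ts_Vz\}/2,\qquad\tau=-t/2,\qquad c=s_VZ/2.$$
The eigenvalues of both Gram matrices lie in $[1-t,1+t]$.

Let $W\in\{\pm1\}$ have conditional mean $\tau+(1-S)c$, let $A$ be an independent fair coin, and put $Y=AW$. Assumptions 1–3 hold with $Y(a)=aW$ in the RCT and $Y(a)=AW+(a-A)\tau$ in the OS. We may reveal $W$ for every subject, since this only adds information.

In the OS, the law of $(Z,W)$ given $V$ is
$$\tfrac14\big[1+s_Vz\{t+w(1-t^2)/2\}\big].$$
For fixed signs, its $\chi^2$ divergence from the law at $t=0$ is at most $4t^2$. Its average over $s_V$ does not depend on $t$.

Now draw the signs independently and uniformly, and condition on the cells of all subjects. The mixture law of the OS is a product over cells. A cell with one subject contributes no divergence between $t$ and $0$. By convexity of the Kullback–Leibler divergence, a cell with $k\ge2$ subjects contributes at most $4kt^2$.

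The expected number of OS subjects who share a cell is at most $m^2/d$. Including the RCT, the total divergence is at most $4t^2m^2/d+nt^2/4$. Take $t^2=\min(1/n,d/m^2)/200$ and apply the two-point bound of Appendix B. ∎

**Proof of Proposition 5.** The lower bound was proved in Appendix B. For the upper bound, apply Lemma 11 to the OS with $u_0=0$, $l=4$ and $\mathcal K=\mathcal T\cup\mathcal C$. Since $g=\beta+\gamma\in\mathcal K^{[4]}$, the selected coefficient vector $\hat g$ satisfies
$$\mathbb E\|\hat g-g\|^2\lesssim\varepsilon_N(\mathcal T\cup\mathcal C)^2+r^2.$$
Choose $(\tilde\beta,\tilde\gamma)$ in the compact set $\mathcal T\times\mathcal C$ so that its sum is nearest to $\hat g$. In Lemma 8, $\|w_I\|\le2\|z\|\le4\|\hat g-g\|$. This bound replaces Lemma 9, and the rest of Appendix A is unchanged. ∎

**Proof of Proposition 6.** Condition on the training data and apply Lemma 10 with $t=n'$ and $\Sigma\le H$. Then take expectations, and bound the expected minimum by the minimum of the expectations. ∎
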